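# A Short Proof for Tracking Significant Shifts in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suk and Kpotufe (2022) showed that their algorithm META, given no information on how rewards change, has dynamic regret $O\big(\log^3 T\,\sum_P\sqrt{K|P|}\big)$, where $P$ ranges over the *significant phases* of a $K$-armed bandit. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. Earlier analyses compare every arm played with the last arm to survive an episode. We dispense with that arm and instead put a price on each of the algorithm's random replays. The price depends on whether the replay outlives the phase in which it starts, and in both cases it cancels against the probability of starting the replay.

## 1 Introduction

In a non-stationary bandit, a learner repeatedly picks one of $K$ arms whose reward distributions change over time, and competes with the best arm of each round. Suk and Kpotufe (2022) divide time into significant phases, each of which has an arm that is safe to play throughout. Their main theorem says that META pays about $\sqrt{K|P|}$ per phase $P$ in aggregate, without knowing the phases.

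META eliminates arms in episodes and interrupts itself with randomly scheduled *replays*, which try all arms again. The original analysis routes the regret through the *last master arm*, the final survivor of an episode. It compares the played arms with this arm, and then this arm with the safe arms. The last master arm is known only when the episode ends, and gaps relative to it can have either sign. The argument therefore needs careful conditioning and a classification of overlapping replays.

Our proof uses a different accounting. When an episode is $n$ rounds old, META starts a replay of length $m$ with probability $1/\sqrt{mn}$. Up to a factor $\sqrt K$ and logarithms, we show the following.

- A replay that ends inside its phase costs $\sqrt m$. Its expected cost is $1/\sqrt n$, which sums over an episode to the square root of the episode's length.
- A replay that outlives its phase costs $\sqrt n$. Its expected cost is $1/\sqrt m$. Since $m$ is at least the time left in the phase, this sums over a phase to the square root of the phase's length.

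The only comparator is the safe arm, which is deterministic. All gaps in the accounting are nonnegative, so overlaps between replays do no harm. We also never need to show that META restarts in time.

### 1.1 Further Discussion on Related Work

Randomly scheduled re-exploration at many scales goes back to Auer et al. (2019) and Chen et al. (2019). Abbasi-Yadkori et al. (2023) obtained, independently of Suk and Kpotufe, regret $\tilde O(\sqrt{(S+1)KT})$ for an unknown number $S$ of best-arm switches. Their proof also goes through the last surviving arm of each episode.

The approach of META has since been extended to contextual, dueling and Lipschitz bandits (Suk and Kpotufe, 2023; Kleine Buening and Saha, 2023; Suk and Agarwal, 2024; Nguyen et al., 2025). Suk (2024) uses the theorem as a black box for smoothly varying rewards.

Zhang (2026) gives a different algorithm with switching regret $O(\sqrt{(S+1)KT}\log^4T)$ for all $S$ at once. Taking the safe arms as comparators recovers Corollary 1 below, up to a logarithm. It does not recover the sum over phases, which is much smaller when the phases have very unequal lengths.

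Several ingredients below come from Suk and Kpotufe (2022), and we reprove all of them. They are the harmonic sum over eliminated arms, the concentration bound, the survival of the safe arm, and the greedy cutting of time into segments that a well-timed replay would detect. To our knowledge, the new parts are the grouping of rounds in Section 5.1 and the two prices in Section 5.5, which together replace the last master arm.

## 2 Problem Setting

There are $K\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes the distribution of each reward $Y_t(a)\in[0,1]$, with mean $\mu_t(a)$. Rewards are independent across rounds. At round $t$ the policy $\pi$ plays an arm $\pi_t$ and sees only $Y_t(\pi_t)$. Write
$$\delta_t(a)=\max_b\mu_t(b)-\mu_t(a)\in[0,1],\qquad \Delta_a(I)=\sum_{t\in I}\delta_t(a).$$
The dynamic regret is $R(\pi,T)=\mathbb E\sum_{t=1}^T\delta_t(\pi_t)$. Intervals are sets of rounds, and $\log$ is to base 2.

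**Significant Shifts and Phases.** Arm $a$ has *significant regret* on $[s_1,s_2]$, where $s_1<s_2$, if $\Delta_a([s_1,s_2])\ge\sqrt{K(s_2-s_1)}$.

**Definition 1** (Suk and Kpotufe, 2022). Set $\tau_0=1$. Given $\tau_i$, let $\tau_{i+1}$ be the first $\tau\in(\tau_i,T]$ such that every arm has significant regret on some subinterval of $[\tau_i,\tau]$. If there is none, set $\tilde L=i$ and $\tau_{\tilde L+1}=T+1$. The *phases* are the intervals $[\tau_i,\tau_{i+1})$ for $0\le i\le\tilde L$.

We use only one property of phases. By the minimality of $\tau_{i+1}$, each phase $P$ has a *safe arm* $a^\sharp$ with
$$\Delta_{a^\sharp}(I)\le\sqrt{K|I|}\quad\text{for every interval } I\subseteq P. \tag{1}$$
For $|I|=1$ this holds trivially.

## 3 Results Overview

The threshold used by META involves a sufficiently large numerical constant $C_0$. Any fixed $C_0\ge400$ will do.

**Theorem 1** (Suk and Kpotufe, 2022). *There is a constant $C$, depending only on $C_0$, such that META satisfies*
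$$R(\pi,T)\le C\log(K\wedge T)\log^2(T)\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)}.$$
*In particular, the bound holds with $\log^3T$ as the logarithmic factor.*

The Cauchy–Schwarz inequality gives a bound in terms of the number of shifts.

**Corollary 1.** *META satisfies $R(\pi,T)\le C\log^3(T)\sqrt{(\tilde L+1)KT}$.*

## 4 Algorithm

META was originally written as a recursive program. We state it without recursion, and Appendix A checks that the two descriptions agree.

**Eviction Criterion.** Let $\mathcal A_t$ be the set from which $\pi_t$ is drawn uniformly, and put
$$\hat\mu_t(a)=|\mathcal A_t|\,Y_t(a)\,\mathbf 1\{\pi_t=a\}.$$
An interval $I$ with $|I|\ge2$ *rejects* arm $a$ if
$$\max_{b\in[K]}\sum_{t\in I}\big(\hat\mu_t(b)-\hat\mu_t(a)\big)>\theta(I):=\log(T)\sqrt{C_0\big(K(|I|-1)\vee K^2\big)}.$$
Let $\mathcal S[s,t)$ be the set of arms that no subinterval of $[s,t)$ rejects. This set can only shrink as the interval grows, and $\mathcal S[t,t)=[K]$.

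**Episodes and Runs.** Time is divided into *episodes*. The algorithm launches *runs* of elimination, each with a *range* of rounds.

> **META.** Round 1 begins an episode and launches a run with range $[1,T]$. At each round $t$, do the following, skipping steps 1 and 2 when $t=1$.
>
> 1. Let $r$ be the first round of the episode containing $t-1$, and let $n_t=t-r$. For each $m\in\mathcal M=\{2,4,\dots,2^{\lceil\log T\rceil}\}$, draw a fresh coin $B_{t,m}\sim\mathrm{Bernoulli}(1/\sqrt{m\,n_t})$.
> 2. If some $B_{t,m}=1$, take the largest such $m$ and launch a run with range $[t,t+m]$. This run is a *replay of length $m$*. Otherwise, if $\mathcal S[r,t)=\emptyset$, begin a new episode at $t$ and launch a run with range $[t,T]$.
> 3. Among the runs whose range contains $t$, the one launched last *plays* round $t$. Let $\sigma_t$ be its launch time. Draw $\pi_t$ uniformly from $\mathcal A_t=\mathcal S[\sigma_t,t)$.

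The set $\mathcal A_t$ is nonempty, because either $\sigma_t=t$ or $\mathcal A_t\supseteq\mathcal S[r,t)\ne\emptyset$. If $u$ is in the range of a run launched at $s$, then $\sigma_u\ge s$. Hence
$$\mathcal S[s,u)\subseteq\mathcal A_u\quad\text{whenever $u$ is in the range of a run launched at $s$.} \tag{2}$$
This is all we need to know about how runs interrupt each other.

## 5 Regret Analysis

We first split the rounds into groups, each costing little more than the regret of one surviving arm. We then bound the regret of a surviving arm, inside a phase and across phases. Finally we charge each group to the launch of a replay or to the end of an episode.

**Preliminaries.** Let $\Phi=\sum_P\sqrt{|P|}$, summed over phases, and $\Psi=\sum_E\sqrt{|E|}$, summed over episodes. If $K>T$, then $R(\pi,T)\le T\le\sqrt K\,\Phi$, so assume $K\le T$. Put
$$\gamma=2\sqrt{C_0K}\,\log T,\qquad H=\sum_{k=1}^K\frac1k\le2\log K.$$

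The proof uses two clocks. One is the age $n_t$ from step 1, which we define in the same way for $t=T+1$. The other is the time left in the phase, $d_t=\tau_{i+1}-t$ for $t\in[\tau_i,\tau_{i+1})$. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$,
$$\sum_{t=2}^{T}\frac1{\sqrt{n_t}}\le2\Psi,\qquad\sum_{t=1}^T\frac1{\sqrt{d_t}}\le2\Phi. \tag{3}$$

### 5.1 Decomposing the Total Regret

Let $\rho_t=|\mathcal A_t|^{-1}\sum_{a\in\mathcal A_t}\delta_t(a)$, so that $R(\pi,T)=\mathbb E\sum_t\rho_t$. Say that a set $G$ of rounds is *anchored at $s$* if $\sigma_t\le s\le t$ for all $t\in G$.

**Lemma 1 (Cost of a Group).** *If $G$ is anchored at $s$, then*
$$\sum_{t\in G}\rho_t\le H\cdot\max\big\{\Delta_a([s,t]):\ t\in G,\ a\in\mathcal S[s,t)\big\}.$$

*Proof.* For $u<t$ in $G$ we have $u\in[\sigma_t,t]$, so (2) gives $\mathcal A_t\subseteq\mathcal S[\sigma_t,u)\subseteq\mathcal A_u$. We can therefore number the arms so that each $\mathcal A_t$ with $t\in G$ is an initial segment of $[K]$. Arm $k$ then has weight at most $1/k$ in each such $\rho_t$. If $t$ is the last round of $G$ with $k\in\mathcal A_t$, then $k\in\mathcal S[s,t)$, and arm $k$ contributes at most $\Delta_k([s,t])/k$ in total. Sum over $k$. ∎

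Call a replay of length $m$ launched at $s$ *short* if $m<d_s$, that is, if its range lies in one phase. Call every other run *long*, including the first run of each episode. Let $1=s_1<\dots<s_N$ be the launch times of the long runs, and set $s_{N+1}=T+1$. The following groups partition the rounds.

- **(a)** For each short replay, the rounds that it plays. This group is anchored at the replay's launch time.
- **(b)** For each $j\le N$, the rounds of $[s_j,s_{j+1})$ that are played by long runs. This group is anchored at $s_j$, because no long run is launched in $(s_j,s_{j+1})$.

### 5.2 Estimating Rewards over an Interval

The only outside result we use is Freedman's (1975) inequality. Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le b$, whose conditional variances sum to at most $v$ almost surely. Then for every $x>0$,
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\sqrt{2vx}+\tfrac23bx\Big)\le2e^{-x}.$$

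**Proposition 1.** *Let $\mathcal E$ be the event that, for all arms $a$ and all intervals $I$ with $|I|\ge2$,*
$$\Big|\sum_{t\in I}\big(\hat\mu_t(a)-\mu_t(a)\mathbf 1\{a\in\mathcal A_t\}\big)\Big|\le\frac{\theta(I)}3.$$
*Then $\mathbb P(\mathcal E)\ge1-1/T$.*

*Proof.* Condition on everything that happens before $\pi_t$ is drawn. Then $\hat\mu_t(a)\in[0,K]$ has mean $\mu_t(a)\mathbf 1\{a\in\mathcal A_t\}$ and second moment at most $K$. Apply Freedman's inequality with $b=K$, $v=2K(|I|-1)\ge K|I|$ and $x=4\log T$. Except with probability $2T^{-4}$, the deviation is at most
$$4\sqrt{K(|I|-1)\log T}+\tfrac83K\log T\le\frac{20}{3\sqrt{C_0}}\,\theta(I)\le\frac{\theta(I)}3.$$
There are at most $T^3/2$ pairs $(a,I)$. ∎

Rewards are nonnegative. So on $\mathcal E$, if $a\in\mathcal A_t$ for all $t\in I$, then every arm $b$, active or not, satisfies
$$\sum_{t\in I}\big(\hat\mu_t(b)-\hat\mu_t(a)\big)\le\Delta_a(I)-\Delta_b(I)+\tfrac23\theta(I). \tag{4}$$

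### 5.3 Relating Runs and Episodes to Phases

**Lemma 2 (Survivors Inside a Phase).** *Assume $\mathcal E$. Suppose $[s,t]$ lies in one phase and in the range of a run launched at $s$. Then $\mathcal S[s,t)$ contains the safe arm of the phase, and*
$$\Delta_a([s,t])\le\gamma\sqrt{t-s+1}\quad\text{for all }a\in\mathcal S[s,t).$$

*Proof.* We show by induction on $u\in[s,t]$ that $a^\sharp\in\mathcal S[s,u)$. This is clear for $u=s$. If it holds at all earlier rounds, then $a^\sharp$ is active throughout $[s,u)$ by (2). For any interval $I\subseteq[s,u)$ with $|I|\ge2$ and any arm $b$, (4) and (1) give
$$\sum_{v\in I}\big(\hat\mu_v(b)-\hat\mu_v(a^\sharp)\big)\le\sqrt{K|I|}-\Delta_b(I)+\tfrac23\theta(I). \tag{5}$$
The right side is at most $\theta(I)$, so $I$ does not reject $a^\sharp$. This completes the induction.

Now let $a\in\mathcal S[s,t)$ and $n=t-s+1$. If $n\le K$, then $\Delta_a([s,t])\le n\le\gamma\sqrt n$. Otherwise $I=[s,t)$ has $|I|\ge2$ and $\theta(I)\le\gamma\sqrt n/2$. Since $I$ does not reject $a$, the left side of (5) with $b=a$ is at least $-\theta(I)$. Hence
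$$\Delta_a([s,t])\le1+\sqrt{Kn}+\tfrac53\theta(I)\le2\sqrt{Kn}+\tfrac56\gamma\sqrt n\le\gamma\sqrt n.\qquad∎$$

Consecutive episodes beginning at $r$ and $t$ require $\mathcal S[r,t)=\emptyset$. On $\mathcal E$, Lemma 2 therefore puts $r$ and $t$ in different phases. Each phase then meets at most two episodes, and
$$\Psi\le\sum_{E}\sum_P\sqrt{|E\cap P|}\le2\Phi.$$
Since always $\Psi\le T$, we get
$$\mathbb E\,\Psi\le2\Phi+1\le3\Phi. \tag{6}$$

### 5.4 Bounding the Regret of a Survivor Across Phases

Once a phase ends, the runs in progress may already have discarded the next safe arm. Still, an arm with large regret offers many rounds at which a new replay would expose it through Lemma 2. It is unlikely to escape all of them.

**Lemma 3 (Survivors Across Phases).** *With probability at least $1-2/T$, the event $\mathcal E$ holds and, for every interval $[s,t]$ contained in one episode and every $a\in\mathcal S[s,t)$,*
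$$\Delta_a([s,t])\le12\gamma\sum_{u=s}^t\frac1{\sqrt{d_u}}+100\gamma\log(T)\sqrt{n_{t+1}}. \tag{7}$$

*Proof.* Fix an arm $a$ and rounds $r\le s\le t$, and put $n=t-r+1$. Let $F$ be the event that $\mathcal E$ holds, the episode containing $t$ begins at $r$, and $a\in\mathcal S[s,t)$. On $F$ we have $n_{t+1}=n$. With $n$ in place of $n_{t+1}$, inequality (7) is deterministic. There are at most $T^4$ choices of $(a,r,s,t)$, so it suffices to show that $\mathbb P(F)\le T^{-5}$ whenever this inequality is false.

Call an interval $I$ *heavy* if $\Delta_a(I)>\gamma\sqrt{|I|}$. Let $h(u)$ be the length of the shortest heavy subinterval of $[s,t]$ that starts at $u$, with $h(u)=\infty$ if there is none. We claim that
$$\Delta_a([s,t])\le2\gamma\sqrt n+12\gamma\sum_{u=s}^t\frac1{\sqrt{h(u)}}. \tag{8}$$

To see this, repeatedly remove from what is left of $[s,t]$ its shortest prefix $J$ with $\Delta_a(J)>2\gamma\sqrt{|J|}$. When no such prefix exists, the remainder contributes at most $2\gamma\sqrt n$. For each removed $J$, minimality gives $\Delta_a(J)\le2\gamma\sqrt{|J|}+1\le3\gamma\sqrt{|J|}$.

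Minimality also shows that, for $0\le j\le|J|/4$, the first $j$ rounds of $J$ contribute at most $2\gamma\sqrt j\le\gamma\sqrt{|J|}$. Deleting them leaves a heavy interval. So at least $|J|/4$ rounds $u\in J$ have $h(u)\le|J|$, and
$$\sum_{u\in J}\frac1{\sqrt{h(u)}}\ge\frac{\sqrt{|J|}}4\ge\frac{\Delta_a(J)}{12\gamma}.$$
Summing over $J$ proves (8).

Let $U=\{u\in[s,t]:h(u)\le d_u\}$. These are the rounds whose shortest heavy interval lies in one phase. For $u\notin U$ we have $h(u)^{-1/2}\le d_u^{-1/2}$. So if (7) is false, then (8) gives
$$\sum_{u\in U}\frac1{\sqrt{h(u)}}>8\log(T)\sqrt n.$$

On $F$, no run launched at a round $u\in U$ has $v=u+h(u)-1$ in its range. Otherwise Lemma 2, applied to $a\in\mathcal S[u,v)$, would say that $[u,v]$ is not heavy. In particular $F$ is empty if $r\in U$, so assume $r\notin U$.

Let $m(u)$ be the least element of $\mathcal M$ with $m(u)\ge h(u)$, so that $m(u)\le2h(u)$. Then $F$ forces $B_{u,m(u)}=0$ for every $u\in U$. Given any past in which round $u-1$ belongs to an episode begun at $r$, this coin equals 1 with probability at least $1/\sqrt{2h(u)n}$. Conditioning on the rounds in order,
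$$\mathbb P(F)\le\prod_{u\in U}\Big(1-\frac1{\sqrt{2h(u)n}}\Big)\le\exp\Big(-\frac{8\log T}{\sqrt2}\Big)\le T^{-5}.\qquad∎$$

### 5.5 Summing the Regret over Runs

Work on the event of Lemma 3, and apply Lemma 1 to each group of Section 5.1.

By Lemma 2, the group (a) of a short replay of length $m$ costs at most $H\gamma\sqrt{m+1}\le H\gamma\sqrt{2m}$.

Every episode begins with a long run, so each interval $[s_j,s_{j+1})$ lies in one episode. By Lemma 3, its group (b) costs at most
$$H\gamma\Big(12\sum_{u\in[s_j,s_{j+1})}\frac1{\sqrt{d_u}}+100\log(T)\sqrt{n_{s_{j+1}}}\Big).$$
Charge the last term to round $s_{j+1}$. Either a long replay is launched at that round, or an episode $E$ has just ended and $n_{s_{j+1}}=|E|$.

Adding over all groups and using (3),
$$\sum_{t=1}^T\rho_t\le H\gamma\Big(24\Phi+100\log(T)\,\Psi+\sum_{t=2}^T\sum_{m\in\mathcal M}B_{t,m}\,w_{t,m}\Big), \tag{9}$$
where the price of a replay is
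$$w_{t,m}=\begin{cases}\sqrt{2m}&\text{if }m<d_t,\\[2pt]100\log(T)\sqrt{n_t}&\text{if }m\ge d_t.\end{cases}$$

Both $n_t$ and $w_{t,m}$ are determined before the coins of round $t$ are drawn. Also $|\mathcal M|\le2\log T$, and the sum of $m^{-1/2}$ over powers of two $m\ge d$ is at most $4/\sqrt d$. So the conditional expected price paid at round $t$ is
$$\sum_{m\in\mathcal M}\frac{w_{t,m}}{\sqrt{m\,n_t}}\le\log(T)\Big(\frac3{\sqrt{n_t}}+\frac{400}{\sqrt{d_t}}\Big).$$
By (3) and (6), the double sum in (9) has expectation at most $818\log(T)\,\Phi$.

The right side of (9) is always nonnegative, and the complement of the event of Lemma 3 contributes at most $T\cdot2/T$ to the regret. Using (6) once more,
$$R(\pi,T)\le(24+300+818)\,H\gamma\log(T)\,\Phi+2.$$
Substituting $H\le2\log K$ and $\gamma=2\sqrt{C_0K}\log T$ proves Theorem 1. ∎

**Remark 1.** Suk and Kpotufe also mention a sharper threshold, of the form
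$$\theta(I)=\sqrt{C_0\big(K(|I|-1)\log T\vee K^2\log^2T\big)}.$$
The proof covers it. Take $\gamma=2\sqrt{C_0K\log T}$, and split the cases in Lemma 2 at $n=K\log T$. Theorem 1 then holds with $\log^{3/2}T$ in place of $\log^2T$.

## 6 Conclusion

The guarantee for META follows from one fact about elimination inside a phase, Lemma 2, used twice. It bounds the cost of a short replay, and it limits the regret of an arm that survives across phases. The schedule $1/\sqrt{mn}$ then pays for both kinds of replay, with one factor cancelling each price. It would be interesting to see whether the same accounting shortens the contextual, dueling and Lipschitz analyses.

## References

Y. Abbasi-Yadkori, A. György, and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *Journal of Machine Learning Research*, 24(288):1–37, 2023.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

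Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

T. Kleine Buening and A. Saha. ANACONDA: an improved dynamic regret algorithm for adaptive non-stationary dueling bandits. *AISTATS*, 2023. arXiv:2210.14322.

N. Nguyen, S. Gaucher, and C. Vernade. Non-stationary Lipschitz bandits. *NeurIPS*, 2025. arXiv:2505.18871.

J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

J. Suk and A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950, 2024.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, PMLR 178:2160–2182, 2022. arXiv:2112.13838.

J. Suk and S. Kpotufe. Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*, 2023. arXiv:2307.05341.

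M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A. Agreement with the Recursive Form of META

In Algorithms 1 and 2 of Suk and Kpotufe (2022), an episode beginning at $r$ draws coins $B_{t,m}\sim\mathrm{Bernoulli}(1/\sqrt{m(t-r)})$ for all $t>r$. It sets a master set to $[K]$ and calls Base-Alg$(r,T+1-r)$. A call Base-Alg$(s,m)$ starts with its own arm set $[K]$ and repeats these steps.

1. Play uniformly from its own set and advance the global clock $t$.
2. If some $B_{t,m'}=1$, call Base-Alg$(t,m')$ for the largest such $m'$.
3. Return if $t>s+m$.
4. Remove from its own set the arms rejected within $[s,t)$, and from the master set the arms rejected within $[r,t)$.
5. Return if the master set is empty.

The coins of round $t$ are first read just before that round, so they may as well be drawn then. If one of them equals 1, a new call plays round $t$ from $[K]=\mathcal S[t,t)$, and no restart test comes first.

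If none equals 1, expired calls return until control reaches the most recent call with $t\le s+m$. After step 4, its own set is $\mathcal S[s,t)$ and the master set is $\mathcal S[r,t)$. If the master set is empty, all calls return and a new episode begins at $t$. Otherwise this call plays round $t$.

These are the rules of Section 4, with calls as runs. Runs left over from earlier episodes never play there, because the first run of the current episode was launched later and its range extends to $T$. The original pseudocode leaves the last play unspecified if a restart falls exactly on round $T$. Any choice for that play changes the regret by at most 1.
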